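\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\Flood}{\mathrm{Flood}}
\newcommand{\Alp}{\mathrm{Alpha}}
\DeclareMathOperator{\conv}{conv}

\title{Draining a Union of Disks:\\ An Elementary Proof of the Homotopy Equivalence\\ for the Planar Flood Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Graf, Pellizzoni, Uray, Huber and Kwitt that the Flood complex of a planar point set, with every point taken as a landmark, is homotopy equivalent to the union of disks around the points. Earlier arguments compare both spaces with the Alpha complex. They need the homotopy equivalence for that complex, followed by discrete Morse theory or a homological argument. We instead deform the union of disks directly onto the Flood complex, by pushing it away from the circumcenter in every Delaunay simplex that it fails to cover. The proof consists of one inequality and plane geometry. It produces a strong deformation retraction and does not require general position.
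\end{abstract}

\section{Introduction}

Persistent homology describes a finite point set $X$ through the unions $X_r$ of balls of radius $r$ around its points. For computation, $X_r$ is replaced by a simplicial complex. The \emph{Flood complex} of Graf, Pellizzoni, Uray, Huber and Kwitt \cite{flood} triangulates a set of landmarks and keeps the simplices that lie inside $X_r$. Their main theorem \cite[Theorem 3]{flood} says that this complex has the homotopy type of $X_r$ when $X\subset\mathbb R^2$ is in general position and all points are landmarks. The statement is now known to fail in higher dimensions \cite{campos,conti,sharper}.

The original proof \cite[Appendix C.2]{flood} collapses the Flood complex onto the Alpha complex. Four lemmas compare the free faces and critical events of the two filtrations. An induction with three cases then maintains a sequence of collapses as $r$ grows, and a perturbation resolves ties. Finally, the nerve theorem identifies the homotopy types of the Alpha complex and $X_r$; see also \cite{dual}.

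Two other routes have appeared since. Campos and Ott \cite[Section 4]{campos} obtain the same collapse from a distance estimate, the Morse theory of Delaunay complexes of Bauer and Edelsbrunner \cite{bauer}, and the collapsing theorem for discrete gradients. Graf and Pellizzoni \cite[Theorem 2]{sharper} and Conti, Mosig Garc\'ia and Quercioli \cite[Theorem 9]{conti} use local homology to show that the inclusion into $X_r$ is injective on homology in codimension one. In the plane, they deduce that the two spaces have the same homology. Both routes give results in all dimensions, and both take the equivalence between the Alpha complex and $X_r$ as an input.

\medskip\noindent
\textbf{Contribution(s).} We show that, in the plane, the passage through the Alpha complex can be omitted. We (1) construct a strong deformation retraction of $X_r$ onto the Flood complex at one fixed radius, using no nerve theorem, discrete Morse theory or homology. The construction (2) applies to any Delaunay triangulation of any finite planar set. We also (3) recover the collapse onto the Alpha complex, so that the planar equivalence between $X_r$ and the Alpha complex becomes a consequence.

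The ingredients have precedents. Our inequality (Lemma \ref{lem:dry}) is contained in the computation by which Campos and Ott \cite[Proposition 4.5]{campos} locate the point of a simplex farthest from $X$; we give a short proof of it. Motion along rays through circumcenters goes back to Edelsbrunner's Wrap construction \cite{wrap}. Removing an obtuse triangle with its longest side is the usual planar collapse \cite{bauer,krim,flood}, and projection onto the convex hull is used in \cite[Proposition 13]{sharper}. What we add is the observation that the inequality, applied to \emph{every} uncovered point, lets the radial motion act on $X_r$ itself.

\section{Preliminaries}

Fix a non-empty finite set $X\subset\mathbb R^2$ and $r\ge0$. Let $B_r(x)$ be the closed disk of radius $r$ around $x$, and let $X_r=\bigcup_{x\in X}B_r(x)$. We call a point \emph{wet} if it lies in $X_r$, and \emph{dry} otherwise.

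A circle is \emph{empty} if no point of $X$ lies strictly inside it. A \emph{Delaunay triangulation} $\Del(X)$ is a simplicial complex with vertex set $X$ that triangulates $\conv(X)$ and whose triangles have empty circumcircles. One always exists, and it is unique in general position. For collinear $X$ it is the path through the points. We write $|\sigma|=\conv(\sigma)$ for a simplex $\sigma$, and $|K|=\bigcup_{\sigma\in K}|\sigma|$ for a subcomplex $K$. The \emph{Alpha complex} $\Alp_r(X)$, needed only for Corollary \ref{cor:alpha}, consists of the Delaunay simplices whose vertices lie on an empty circle with radius in $[0,r]$.

All deformation retractions below are \emph{strong}: the target stays fixed throughout the homotopy.

\section{Draining the union of disks}

\begin{definition}[\cite{flood}]
A simplex $\sigma\in\Del(X)$ is \emph{flooded} if $|\sigma|\subset X_r$. The flooded simplices form the \emph{Flood complex} $\Flood_r(X,X)$.
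\end{definition}

\subsection{Intuition}

Take a Delaunay triangle that is not flooded. The segment from any of its dry points to its circumcenter turns out to be dry. So a wet point that moves straight away from the circumcenter stays wet until it reaches the far boundary of the triangle. We call this motion \emph{draining}; see Figure \ref{fig:drain}.

Draining an acute triangle moves no boundary point, so its neighbors are unaffected. Draining any other triangle also clears its longest side, so the neighbor across that side has to be drained first. Sorting by length arranges this. The unflooded edges left at the end are drained from their midpoints.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.3,>=stealth]
\begin{scope}
\draw[gray,dotted] (0,0) circle (1);
\draw[very thick] (90:1)--(210:1)--(330:1)--cycle;
\foreach \a in {30,150,270} \draw[->] (\a:0.14)--(\a:0.45);
\draw (0,0) circle (0.035);
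\node at (0,-1.25) {acute triangle};
\end{scope}
\begin{scope}[xshift=3cm]
\draw[gray,dotted] (0,0) circle (1);
\draw[very thick] (15:1)--(90:1)--(165:1);
\draw[dashed] (15:1)--(165:1);
\foreach \a in {50,90,130} \draw[->] (\a:0.38)--(\a:0.74);
\draw (0,0) circle (0.035);
\node at (0,-1.25) {non-acute triangle};
\end{scope}
\begin{scope}[xshift=6cm]
\draw[gray,dotted] (0,0) circle (1);
\draw[dashed] (-1,0)--(1,0);
\foreach \a in {0,180} {\draw[->] (\a:0.35)--(\a:0.85); \fill (\a:1) circle (0.05);}
\draw[fill=white] (0,0) circle (0.035);
\node at (0,-1.25) {edge};
\end{scope}
\end{tikzpicture}
\caption{Wet points move away from the center ($\circ$) of an empty circle until they reach the bold part of the simplex.}
\label{fig:drain}
\end{figure}

\subsection{Theoretical results}

Draining gives the following form of \cite[Theorem 3]{flood}. All proofs are in Appendix \ref{app:theory}.

\begin{theorem}\label{thm:main}
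Let $X\subset\mathbb R^2$ be finite and non-empty, let $\Del(X)$ be any Delaunay triangulation of $X$, and let $r\ge0$. Then $X_r$ deformation retracts onto $|\Flood_r(X,X)|$. In particular, the two spaces are homotopy equivalent.
\end{theorem}

The proofs in \cite{campos,flood} also yield a collapse onto the Alpha complex. We do not need it for Theorem \ref{thm:main}, but the same tools provide it.

\begin{corollary}\label{cor:alpha}
In the setting of Theorem \ref{thm:main}, $\Flood_r(X,X)$ collapses onto $\Alp_r(X)$. Hence both inclusions $|\Alp_r(X)|\subset|\Flood_r(X,X)|\subset X_r$ are homotopy equivalences, and the three filtrations have the same persistence diagrams.
\end{corollary}

\section{Discussion}

The inequality and the radial motion work in every dimension. What is special to the plane is that a circumcenter lies beyond at most one side of its triangle. Every dry segment leaving the triangle therefore crosses the very side that draining removes. In $\mathbb R^3$, a circumcenter can lie beyond two facets of a tetrahedron. Draining would remove both facets and their common edge, although that edge may be flooded. This is the step that cannot extend, in agreement with the counterexamples of \cite{campos,conti,sharper}.

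\begin{thebibliography}{9}
\bibitem{bauer} U.~Bauer and H.~Edelsbrunner. The Morse theory of \v{C}ech and Delaunay complexes. \emph{Trans. Amer. Math. Soc.}, 369:3741--3762, 2017.
\bibitem{campos} M.~Campos and W.~Ott. Persistent homology of full Flood complexes. arXiv:2612.05455, 2026.
\bibitem{krim} H.~Chintakunta and H.~Krim. Distributed boundary tracking using alpha and Delaunay-\v{C}ech shapes. arXiv:1302.3982, 2013.
\bibitem{conti} F.~Conti, E.~Mosig Garc\'ia, and N.~Quercioli. Homology inference via the Flood complex with random landmarks. arXiv:2612.30495, 2026.
\bibitem{dual} H.~Edelsbrunner. The union of balls and its dual shape. \emph{Discrete Comput. Geom.}, 13:415--440, 1995.
\bibitem{wrap} H.~Edelsbrunner. Surface reconstruction by wrapping finite sets in space. In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}, pages 379--404. Springer, 2003.
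\bibitem{sharper} F.~Graf and P.~Pellizzoni. The Flood complex: Sharper guarantees and faster computation. arXiv:2612.22594, 2026.
\bibitem{flood} F.~Graf, P.~Pellizzoni, M.~Uray, S.~Huber, and R.~Kwitt. The Flood complex: Large-scale persistent homology on millions of points. arXiv:2509.22432, 2025.
\end{thebibliography}

\appendix
\section{Theory}\label{app:theory}

\subsection{Background tools}

The \emph{circle} of a triangle is its circumcircle, and the circle of an edge is the one with that edge as diameter. The \emph{base} of a non-acute triangle is the side opposite its right or obtuse angle. It is strictly longer than the other two sides.

\medskip\noindent
\textbf{Delaunay triangles.} We use two standard consequences of the inscribed angle theorem.
\begin{itemize}
\item[(D1)] \emph{Let $abc$ and $abx$ be distinct Delaunay triangles, with $ab$ the base of $abc$. Then $abx$ is acute or has a base longer than $ab$, unless both are right triangles with base $ab$.}

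Indeed, the circle of $abc$ is empty, so $\angle axb\le\pi-\angle acb\le\pi/2$. Thus $ab$ can be the base of $abx$ only if both angles are right.

\item[(D2)] \emph{A Delaunay edge $ab$ whose circle is not empty is the base of an obtuse Delaunay triangle.}

Indeed, a point $x\in X$ strictly inside the circle is off the line $ab$, since an edge contains no third vertex. So there is a Delaunay triangle $abc$ on the side of $x$. Its circle is empty, so $\angle acb\ge\angle axb>\pi/2$.
\end{itemize}

\noindent
\textbf{Radial projection.} Let $\sigma$ be an edge or a triangle, and let $q$ be the center of its circle. For $y\in|\sigma|\setminus\{q\}$, let $\rho(y)$ be the last point of $|\sigma|$ on the ray from $q$ through $y$. In barycentric coordinates $(y_v)_{v\in\sigma}$ and $(q_v)_{v\in\sigma}$,
\[
\rho(y)=q+\frac{y-q}{\mu(y)}\enspace,\qquad \mu(y)=\max_{v:\,q_v>0}\Big(1-\frac{y_v}{q_v}\Big)\in(0,1]\enspace.
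\]
So $\rho$ is a continuous retraction onto the union of the facets opposite the vertices $v$ with $q_v>0$. We call this union the \emph{rim} of $\sigma$. In a triangle, $q_v>0$ exactly when the angle at $v$ is acute. Hence the rim of an edge or an acute triangle is its boundary, and the rim of a non-acute triangle consists of its two shorter sides.

\subsection{Properties of dry points}

\begin{lemma}[cf.\ {\cite[proof of Proposition 4.5]{campos}}]\label{lem:dry}
Let $\sigma\subset X$ lie on an empty circle with center $q$. If $p\in\conv(\sigma)$ is dry, then the whole segment $[p,q]$ is dry.
\end{lemma}
\begin{proof}
Take $p$ as the origin, so that $\|x\|>r$ for all $x\in X$. As $0\in\conv(\sigma)$, some $v\in\sigma$ has $\langle v,q\rangle\le0$. For every $x\in X$ we have $\|x-q\|\ge\|v-q\|$, and therefore
\[
\|x\|^2-2\langle x,q\rangle\ \ge\ \|v\|^2-2\langle v,q\rangle\ >\ r^2\enspace.
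\]
For $t\in[0,1]$ this gives
\[
\|x-tq\|^2\ \ge\ (1-t)\|x\|^2+t\big(\|x\|^2-2\langle x,q\rangle\big)\ >\ r^2\enspace.\qedhere
\]
\end{proof}

\begin{lemma}[Draining]\label{lem:drain}
Let $\sigma\in\Del(X)$ be an unflooded edge or triangle whose circle is empty. Then $(y,t)\mapsto(1-t)y+t\rho(y)$ deformation retracts the wet part of $|\sigma|$ onto the wet part of its rim. If $\sigma$ has a base, then the base is unflooded.
\end{lemma}
\begin{proof}
Choose a dry point $p\in|\sigma|$. By Lemma \ref{lem:dry}, $[p,q]$ is dry. If $\sigma$ has a base, then $q$ lies on or beyond it and strictly on the inner side of the other two sides. So $[p,q]$ meets the base, which is therefore unflooded.

Since $q$ is dry, $\rho(y)$ is defined for every wet $y\in|\sigma|$. If some $z\in[y,\rho(y)]$ were dry, then $y\in[z,q]$ would be dry by Lemma \ref{lem:dry}. So the homotopy stays in the wet part of $|\sigma|$.
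\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The nearest-point projection onto $\conv(X)$ is $1$-Lipschitz and fixes $X$, so it maps each disk $B_r(x)$, $x\in X$, into itself. The straight-line homotopy to this projection thus deformation retracts $X_r$ onto $X_r\cap|K|$, where $K=\Del(X)$.

We now delete the unflooded simplices from $K$. Let $\sigma$ be a maximal simplex of $K$ as in Lemma \ref{lem:drain}, and suppose that its base, if it has one, lies in no other triangle of $K$. Deleting $\sigma$ and its base leaves a subcomplex $K'$ and removes no flooded simplex. The closed sets $|\sigma|$ and $|K'|$ meet exactly in the rim of $\sigma$. So the homotopy of Lemma \ref{lem:drain} extends by the identity to a deformation retraction of $X_r\cap|K|$ onto $X_r\cap|K'|$. We drain and delete simplices in this way in the following order.

\smallskip\noindent
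\textbf{(i) Unflooded acute triangles.} They are maximal and have no base, so there is nothing to check.

\smallskip\noindent
\textbf{(ii) The other unflooded triangles, by decreasing length of base.} The base of the current triangle is unflooded by Lemma \ref{lem:drain}, and hence so is any neighbor across it. By (D1), that neighbor is acute or has a longer base, so it has already been deleted.

The exception in (D1) requires four cocircular points. In that case we drain the two right triangles at the same time. Their homotopies agree on the common base, where both push away from its midpoint to its endpoints.

\smallskip\noindent
\textbf{(iii) The remaining unflooded edges.} Such an edge is maximal in $K$, because all remaining triangles are flooded. It is not the base of a Delaunay triangle, since that triangle would be unflooded and the edge would have been deleted with it in (ii). By (D2), its circle is empty, so it can be drained.

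\smallskip
All vertices are flooded, so now $K=\Flood_r(X,X)$ and $X_r\cap|K|=|K|$. Concatenating the finitely many deformation retractions proves the theorem.
\end{proof}

\subsection{Proof of the corollary}

\begin{proof}[Proof of Corollary \ref{cor:alpha}]
Write $A=\Alp_r(X)$ and $F=\Flood_r(X,X)$. The vertices of a simplex in $A$ lie on an empty circle with a wet center, so $A\subset F$ by Lemma \ref{lem:dry}. Both complexes contain all vertices.

If an edge or triangle $\sigma\in F\setminus A$ has an empty circle, then its radius exceeds $r$, so its center is dry and lies outside $|\sigma|$. Hence the triangles of $F\setminus A$ are obtuse and, by (D2), its edges are bases of obtuse triangles. An obtuse triangle $abc$ lies in $F$ if and only if its base $ab$ does, by Lemma \ref{lem:drain}. The same holds for $A$, because a circle through $a$ and $b$ that is smaller than the circumcircle has $c$ strictly inside.

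Thus $F\setminus A$ is a union of pairs (base, obtuse triangle), which are disjoint by (D1). Remove them by decreasing length of base. Any other triangle of $F$ containing the current base lies in $F\setminus A$ and has a longer base by (D1), so it is already gone. Each removal is therefore an elementary collapse.

With Theorem \ref{thm:main}, both inclusions $|A|\subset|F|\subset X_r$ are homotopy equivalences. They commute with the inclusions for growing $r$, so they induce isomorphisms of persistence modules.
\end{proof}

\end{document}
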